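\documentclass[12pt]{article}
\usepackage[textwidth=6.5in,textheight=21.5cm]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vl}{\underline{\ell}}

\begin{document}
\title{A Short Proof of Consistency and Asymptotic Normality for Variational
Approximations in Semiparametric Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variational approximations allow a generalized additive model to be fitted as a
mixed model without evaluating its marginal likelihood. Hui, You, Shang and
M\"uller showed that the resulting estimates are consistent when the number $d$
of spline coefficients is $o(n^{1/4})$. They also showed that the parametric
component is asymptotically normal when $d=o(n^{1/5})$ and the smoothing
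parameters obey a stricter bound.

In this article, we derive both results from one Taylor expansion. Near the true
parameter, the variational log-likelihood equals a constant minus an explicit
Gaussian divergence, with an error of order $d^2n^{-1/2}$. Comparing two of its
values then locates the coefficients and the variational covariance matrix
together. The argument is the same for all response distributions, and shows
that the extra conditions for asymptotic normality can be dropped.
\end{abstract}

\section{Introduction}

Generalized additive models (GAMs) describe a response through a sum of linear
and smooth covariate effects. When the smooths are penalized splines
\citep{eilers}, the penalty can be read as a normal random effects distribution,
but the marginal likelihood is then rarely available in closed form. A
variational approximation (VA) replaces it by a lower bound. This was studied for
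grouped data by \citet{hall} and \citet{ormerod}, and for GAMs by \citet{hui}.

The theory of \citet{hui} has three stages: a lemma on the order of the optimized
variational covariance matrix, a consistency theorem for $d=o(n^{1/4})$, and a
normality theorem for $d=o(n^{1/5})$. The two growth conditions are those of
\citet{fan} for penalized likelihood, where one expansion gives a consistent
local maximizer and a second expansion, of the score, gives its distribution. The
proofs of \citet{hui} are not part of the arXiv article and we have not seen
them, so our comparison is with the plan set out there. We know of no later proof.

In this article, we replace the three stages by one. The covariance matrix is
left as a free argument of the objective function, which we compare with an
explicit divergence $D$ in the mean and covariance jointly. On the set
$\{D\le1\}$ the covariance matrix is of order $n^{-1}$ by construction, and the
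error of the comparison tends to zero. The maximizer therefore has $D=o_p(1)$,
and all three conclusions follow. The tools are Taylor's theorem, Markov's
inequality and Lyapunov's central limit theorem.

Several ideas are borrowed. Obtaining consistency and normality together by
comparing values of a criterion is the method of \citet[Lemma~2]{hjort}, and
\citet{spokoiny} uses local quadratic approximation in this way when the
dimension grows. Our second moment bound for the Hessian is of the kind used by
\citet{fan}, and the concavity in Proposition~\ref{prop} is due to
\citet{challis}. In fixed dimension, \citet{wang} relate the variational Bayes
objective to the divergence from a limiting normal distribution, while
\citet{nguyen} use Kullback--Leibler level sets to prove consistency without
rates. The closest result in growing dimension is
\citet[Lemma~2.1]{katsevich}, which solves the Gaussian variational stationarity
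equations in a neighborhood similar to ours. It allows larger $d$, but requires
four derivatives of polynomial growth, which excludes Poisson responses, and does
not treat point-estimated parameters. None of these results is assumed below.

In summary, we provide: 1) a single short proof of Theorems 1 and 2 of
\citet{hui}; 2) asymptotic normality under the conditions they impose for
consistency; 3) the leading term of the variational covariance matrix.

\section{Generalized Additive Models}

Let $y_1,\ldots,y_n$ be independent, with exponential family log-densities
\[
l_i(\eta_i,\phi)=\phi^{-1}\{y_i\,\omega(\eta_i)-b(\omega(\eta_i))\}+c(y_i,\phi),
\qquad \eta_i=x_i^\top\kappa+z_i^\top\beta .
\]
The mean $\mu_i=b'(\omega(\eta_i))$ satisfies $g(\mu_i)=\eta_i$ for a monotone
differentiable link $g$. The $p$-vector $x_i$ includes an intercept, and the
$d$-vector $z_i$ stacks the centered spline bases of $q$ smooths. Covariates are
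non-random. The family, the link, $p$, $q$ and the true dispersion are fixed,
while $d$ may grow with $n$.

The penalty is $\beta^\top S\beta/2$, where $S$ is block diagonal with blocks
$\lambda_jS_j$ and the smoothing parameters $\lambda_j$ are given. Each $S_j$ is
a difference penalty of fixed order $m$, restricted to the subspace defined by
the centering constraint. It is therefore positive semidefinite, with
$\|S_j\|\le4^m$. Here $\|\cdot\|$ is the Euclidean or operator norm.

Put $w_i=(x_i^\top,z_i^\top)^\top$, $\gamma=(\kappa^\top,\beta^\top)^\top$ and
$\theta=(\gamma^\top,\phi)^\top$. Observation $i$ depends on $\theta$ only through
\[
\tau_i=(\eta_i,\phi)^\top=X_i\theta,\qquad
X_i=\begin{pmatrix}w_i^\top&0\\0&1\end{pmatrix}.
\]
If $\phi$ is known, its coordinate is deleted throughout. True values carry a
superscript $0$, and $C$ denotes a positive constant, free of $i$ and $n$, which
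may change between occurrences.

\section{Variational Approximations for GAMs}

Give $\beta$ the variational distribution $\mathcal N_d(a,A)$, with $A$ positive
definite, and let $a$ take the place of $\beta$ in $\gamma$ and $\theta$. Up to a
constant, the variational log-likelihood is
\begin{equation}\label{eq:va}
\vl(\theta,A)=\sum_{i=1}^nL_i(\tau_i,v_i)-\tfrac12\{a^\top Sa+\tr(SA)\}
+\tfrac12\ln\det A,\qquad v_i=z_i^\top Az_i,
\end{equation}
where, for a standard normal variable $Z$,
\begin{equation}\label{eq:exact}
L_i(\tau,v)=\E_Z\,l_i(\eta+v^{1/2}Z,\phi).
\end{equation}
This includes the Poisson and normal criteria of \citet{hui}. For Bernoulli
responses with the logit link they use a further lower bound, following
\citet{blei}:
\begin{equation}\label{eq:bern}
L_i(\eta,v)=y_i\eta-\ln(1+e^{\eta+v/2})=l_i(\eta+v/2)-y_iv/2 .
\end{equation}
We allow either choice.

For \eqref{eq:exact} to define an estimator, $\omega$ and $b\circ\omega$ must be
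defined on the real line and integrable under some non-degenerate normal
distribution. This already implies
\begin{equation}\label{eq:growth}
|\omega(\eta)|+|b(\omega(\eta))|\le Ce^{C\eta^2}.
\end{equation}
Indeed, if $\psi$ is either function, then $|\psi|$ is continuous and eventually
monotone in each tail. So $|\psi(\eta)|\le\int_{\eta-1}^{\eta+1}|\psi|$ for large
$|\eta|$, and on that interval the normal density is at least $e^{-C\eta^2}/C$.

\section{Asymptotic Theory}

We work under the conditions of \citet{hui}.
\begin{itemize}
\item[(C1)] The densities have common support and three derivatives in $\theta$,
and $\theta$ is identifiable.
\item[(C2)] The entries of $w_i$ are bounded in absolute value by $C$.
\item[(C3)] The point $\theta^0$ is interior, the score has mean zero there, and
$|\eta_i^0|\le C$.
\item[(C4)] The information
$\mathcal I(\theta^0)=-n^{-1}\sum_i\E\,\nabla_\theta^2l_i$, evaluated at
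$\theta^0$, is finite and its eigenvalues are at least $1/C$.
\item[(C5)] Near $\theta^0$, each second and third partial derivative of $l_i$ in
$\theta$ is dominated by a function of $y_i$ with second moment at most $C$.
\item[(C6)] $d=o(n^{1/4})$.
\end{itemize}
They write (C3)--(C5) for one representative observation. With non-random
covariates the information must be read as the average above, since one
observation contributes rank at most two. We use (C5) only when the intercept and
$\phi$ vary, and understand its neighborhood not to shrink with $n$ in these two
coordinates. In this form it is automatic for their Poisson, normal and Bernoulli
models.

Let $s_i=\nabla l_i(\tau_i^0)$ and $H_i=-\nabla^2l_i(\tau_i^0)$, with derivatives
taken in $\tau$. Set $h_i=(H_i)_{11}$ under \eqref{eq:exact} and $h_i=\mu_i^0$
under \eqref{eq:bern}. Our first result expands one summand of \eqref{eq:va},
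which is a function of at most three real variables. All proofs are in the
Supplementary Material at the end of the article.

\begin{lemma}\label{lem:one}
Assume (C1), (C3) and (C5). There are a constant $\delta>0$ and functions $M_i$
of $y_i$, with $M_i\ge1+\|s_i\|+\|H_i\|$ and $\E M_i^2\le C$, such that on the
set $r^2:=\|t\|^2+v\le\delta^2$, $v\ge0$, the function $L_i(\tau_i^0+t,v)$ is
continuous and
\[
\bigl|L_i(\tau_i^0+t,v)-l_i(\tau_i^0)-s_i^\top t
+\tfrac12(t^\top H_it+h_iv)\bigr|\le M_ir^3 .
\]
\end{lemma}

To sum this expansion, write $J=n\mathcal I(\theta^0)$, $\|u\|_J^2=u^\top Ju$ and
$G=\sum_i\E(h_i)z_iz_i^\top$. The matrix $G$ is positive definite, as shown at
the start of Section~S2. Let $U$ be the penalized score at $\theta^0$, that is,
$\sum_iX_i^\top s_i$ with $S\beta^0$ subtracted from its $\beta$ block. Put
$\theta^*=\theta^0+J^{-1}U$, and define
\begin{align*}
Q(\theta,A)&=\|\theta-\theta^0\|_J^2+\tr(GA),\\
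D(\theta,A)&=\|\theta-\theta^*\|_J^2+\sum_{k=1}^d(\sigma_k-1-\ln\sigma_k),
\end{align*}
where $\sigma_1,\ldots,\sigma_d$ are the eigenvalues of $G^{1/2}AG^{1/2}$. Every
term of $D$ is nonnegative, and $D$ vanishes only at $(\theta^*,G^{-1})$.

\begin{lemma}\label{lem:sum}
Assume (C1)--(C6) and $\lambda_j=o(n^{1/2})$ for all $j$. There is a random
variable $\ell^*$, free of $(\theta,A)$, such that for each fixed $B>0$,
\[
\Delta_B:=\sup_{Q(\theta,A)\le Bd}
\bigl|\vl(\theta,A)-\ell^*+\tfrac12D(\theta,A)\bigr|=O_p(d^2n^{-1/2})=o_p(1).
\]
\end{lemma}

The error vanishes in absolute terms, although $\vl$ itself varies by at least
order $d$ over this region. This is why no second expansion is needed.

\begin{theorem}\label{thm:cons}
Assume (C1)--(C6) and $\lambda_j=o(n^{1/2})$ for all $j$. With probability
tending to one, $\vl$ attains its maximum over $\{D\le1\}$, and every point
$(\hat\theta,\hat A)$ at which it does so is a local maximizer of $\vl$. These VA
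estimates satisfy $D(\hat\theta,\hat A)=O_p(d^2n^{-1/2})$, and
\[
\|\hat\theta-\theta^0\|=O_p(d^{1/2}n^{-1/2}),\qquad \|\hat A\|=O_p(n^{-1}).
\]
\end{theorem}

The order of $\hat A$ thus comes out of the proof and does not have to be
established beforehand.

\begin{theorem}\label{thm:norm}
Under the same assumptions, let $\Sigma_n=\mathcal I^{-1}(\theta^0)_\kappa$ be
the $\kappa$ block of the inverse information. Then
\[
\Sigma_n^{-1/2}\,n^{1/2}(\hat\kappa-\kappa^0)\xrightarrow{d}\mathcal N_p(0,I_p).
\]
In particular, $n^{1/2}(\hat\kappa-\kappa^0)\xrightarrow{d}\mathcal N_p(0,\Sigma)$
whenever $\Sigma_n\to\Sigma$.
\end{theorem}

We standardize because $\Sigma_n$ can change with $n$. The result contains
Theorem 2 of \citet{hui}, which requires $d=o(n^{1/5})$ and
$\lambda_j=o(d^{-1}n^{1/2})$.

Conditions (C3)--(C5) describe the likelihood near $\theta^0$. Accordingly, for
an arbitrary family and link our theorems concern a local maximizer, as in
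\citet{fan}, and we make no global claim in that generality. For all three models
developed by \citet{hui}, they also hold for the global maximizer.

\begin{proposition}\label{prop}
Under the same assumptions, suppose that either (a) $\phi$ is known and each
$l_i$ is concave in $\eta$, as for Poisson and Bernoulli responses with canonical
links, or (b) the responses are normal with identity link and unknown variance.
Then, with probability tending to one, the estimates in Theorem~\ref{thm:cons}
are exactly the global maximizers of $\vl$.
\end{proposition}

\section{Discussion}

The proof rests on two observations. The log-determinant in the objective
supplies a neighborhood on which $A\preceq4G^{-1}$, however large $d$ is. Also,
each observation involves only three scalars, so the cubic remainder is bounded
by the largest perturbation, of order $dn^{-1/2}$, times the sum of squared
perturbations, of order $d$. No array of third derivatives in $\theta$ and no
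fixed point equation for $A$ is needed.

Little depends on how the spline basis and penalty are scaled. The bound on $z_i$
in (C2) enters only through $\|z_i\|^2\le Cd$, which also admits B-splines
multiplied by $d^{1/2}$. The penalty enters only through $\|S\|=O(dn^{1/2})$ and
$\|S\beta^0\|=O(d^{1/2}n^{1/2})$, with $\|S\beta^0\|=o(n^{1/2})$ for
Theorem~\ref{thm:norm}. If $A$ is restricted to be block diagonal, the same proof
applies with $G$ replaced by its block diagonal part.

Finally, $D(\hat\theta,\hat A)=o_p(1)$ gives
$\|G^{1/2}\hat AG^{1/2}-I_d\|=o_p(1)$. Under \eqref{eq:exact}, $G$ is the $\beta$
block of $J$. Under \eqref{eq:bern}, its weights are $\mu_i^0$ instead of
$\mu_i^0(1-\mu_i^0)$. The Bernoulli bound therefore leaves the limiting
distribution of $\hat\kappa$ unchanged, but makes $\hat A$ too small even in
large samples. This may contribute to the narrow Bernoulli intervals noted in the
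simulations of \citet{hui}.

\section*{Supplementary Material}

\subsection*{S1\quad Proof of Lemma~\ref{lem:one}}

Differentiating in the intercept is the same as differentiating in $\eta$. So by
(C5), the second and third derivatives of $l_i(\tau_i^0+t)$ are bounded on a
square $|t_1|,|t_2|\le\delta_0<\phi^0/2$ by some $M_i$ with $\E M_i^2\le C$.
Moving by $\pm\delta_0$ in coordinate $k$ gives
$\pm\delta_0s_{ik}\le\ln\Lambda+\delta_0^2M_i$, where $\Lambda$ is a likelihood
ratio. As $\ln\Lambda\le\Lambda^{1/2}$ and $\E\Lambda=1$, we have
$\E\|s_i\|^2\le C$. We may thus enlarge $M_i$ to exceed
$1+|y_i|+\|s_i\|+\|H_i\|$.

Let $R_i(t)=l_i(\tau_i^0+t)-l_i(\tau_i^0)-s_i^\top t+\frac12t^\top H_it$. Then
\begin{equation}\label{eq:rem}
|R_i(t)|\le CM_i\|t\|^3e^{C\|t\|^2}
\qquad(t_1\in\mathbb R,\ |t_2|\le\delta_0).
\end{equation}
For $|t_1|\le\delta_0$ this is Taylor's theorem. For $|t_1|>\delta_0$ it follows
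from \eqref{eq:growth}, because $c(y_i,\phi)$ cancels in $R_i(t)-R_i(0,t_2)$.

For \eqref{eq:exact}, replace $t$ by $t+(v^{1/2}Z,0)^\top$, whose squared norm is
at most $r^2(1+Z^2)$, and average over $Z$. The Taylor polynomial averages to the
one in the lemma. By \eqref{eq:rem}, the remainder is at most
\[
CM_ir^3\,\E_Z\bigl\{(1+Z^2)^{3/2}e^{C\delta^2(1+Z^2)}\bigr\},
\]
and the expectation is finite once $\delta\le\delta_0$ is chosen with
$C\delta^2\le1/4$. The same bound gives continuity, by dominated convergence.

For \eqref{eq:bern}, apply \eqref{eq:rem} at $t+v/2$, and use $y_i-s_i=\mu_i^0$
and $(t+v/2)^2=t^2+O(r^3)$. In both cases, multiplying $M_i$ by a constant
finishes the proof. \qed

\subsection*{S2\quad Proof of Lemma~\ref{lem:sum}}

We first record the form of $J$. The score
$s_{i1}=(y_i-\mu_i^0)\omega'(\eta_i^0)/\phi^0$ has variance
\[
\rho_i=b''(\omega(\eta_i^0))\,\omega'(\eta_i^0)^2/\phi^0,
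\]
and a second differentiation gives $\E(H_i)_{11}=\rho_i$ and $\E(H_i)_{12}=0$.
The derivative $\omega'$ is continuous, and is nonzero because
$g'b''\omega'=1$. Since $|\eta_i^0|\le C$, it follows that $1/C\le\rho_i\le C$
and $\E s_{i1}^4\le C$. Thus $J$ is block diagonal, with blocks
$J_{\gamma\gamma}=\sum_i\rho_iw_iw_i^\top$ and $J_{\phi\phi}$. By (C4) and
$\E h_i\ge\rho_i$, the eigenvalues of both $J$ and $G$ are at least $n/C$. In
particular $n\|\beta^0\|^2\le C\sum_i\rho_i(\eta_i^0)^2\le Cn$, so
\begin{equation}\label{eq:pen}
\|S\|+\|S\beta^0\|=o(n^{1/2}).
\end{equation}

Put $u=\theta-\theta^0$, $t_i=X_iu$ and $r_i^2=\|t_i\|^2+v_i$. Then
$Q=\sum_i\{\rho_it_{i1}^2+\E(h_i)v_i\}+J_{\phi\phi}(\phi-\phi^0)^2$, and
$\|X_i\|^2\le Cd$ by (C2). Uniformly on $\{Q\le Bd\}$, therefore,
\begin{equation}\label{eq:size}
\|u\|^2+\tr A=O(d/n),\qquad \max_ir_i=O(dn^{-1/2}),\qquad \sum_ir_i^2=O(d).
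\end{equation}
So Lemma~\ref{lem:one} applies to every summand for large $n$. Its quadratic
terms add up to
\[
\sum_i(t_i^\top H_it_i+h_iv_i)
=u^\top\Bigl(\sum_iX_i^\top H_iX_i\Bigr)u
+\tr\Bigl\{\Bigl(\sum_ih_iz_iz_i^\top\Bigr)A\Bigr\}.
\]
Each matrix in parentheses is a sum of $n$ independent terms with mean squared
Frobenius norm $O(d^2)$. It therefore differs from its mean, $J$ or $G$, by
$O_p(dn^{1/2})$ in that norm. By \eqref{eq:size}, the display equals
$Q+O_p(d^2n^{-1/2})$.

The same calculation with $M_iI$ and $M_i$ in place of $H_i$ and $h_i$ gives
$\sum_iM_ir_i^2=\sum_i\E(M_i)r_i^2+o_p(1)=O_p(d)$. Hence the remainders total at
most
\[
\sum_iM_ir_i^3\le\max_ir_i\sum_iM_ir_i^2=O_p(d^2n^{-1/2}).
\]
Lastly, $a^\top Sa+\tr(SA)$ equals a constant plus
$2(a-\beta^0)^\top S\beta^0+O(\|S\|d/n)$. Altogether, uniformly on $\{Q\le Bd\}$,
\[
\vl(\theta,A)=\text{constant}+U^\top u-\tfrac12\|u\|_J^2
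-\tfrac12\{\tr(GA)-\ln\det(GA)\}+O_p(d^2n^{-1/2}).
\]
Completing the square in $u$ gives the lemma. \qed

\subsection*{S3\quad Proof of Theorem~\ref{thm:cons}}

The unpenalized score has mean zero and independent summands, so
$\E\|\sum_iX_i^\top s_i\|^2\le Cnd$. With \eqref{eq:pen}, this gives
$\|\theta^*-\theta^0\|_J^2=U^\top J^{-1}U=O_p(d)$.

The inequality $\sigma-1-\ln\sigma\le1$ forces $e^{-2}\le\sigma\le4$. Hence
$\{D\le1\}$ is compact, and on it
\[
A\preceq4G^{-1},\qquad Q\le2+2\|\theta^*-\theta^0\|_J^2+4d .
\]
Given $\varepsilon>0$, we can thus fix $B$ so that, for all large $n$, with
probability at least $1-\varepsilon$ both $\{D\le1\}\subset\{Q\le Bd\}$ and
$4\Delta_B<1$. On this event, any point of $\{Q\le Bd\}$ with
$\vl(\theta,A)\ge\vl(\theta^*,G^{-1})$ satisfies
$\ell^*-\frac12D+\Delta_B\ge\ell^*-\Delta_B$, that is,
\begin{equation}\label{eq:key}
D(\theta,A)\le4\Delta_B<1 .
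\end{equation}
By continuity, $\vl$ has a maximizer over $\{D\le1\}$. Every such point obeys
\eqref{eq:key}, so it is interior and is a local maximizer of $\vl$. The three
stated bounds follow from Lemma~\ref{lem:sum}, from $Q\le Bd$, and from
$A\preceq4G^{-1}$, respectively. \qed

\subsection*{S4\quad Proof of Theorem~\ref{thm:norm}}

Since $D(\hat\theta,\hat A)=o_p(1)$, we have
$\|\hat\theta-\theta^*\|=o_p(n^{-1/2})$. By \eqref{eq:pen}, the penalty
contributes $o(n^{-1/2})$ to $\theta^*$. Therefore
\[
n^{1/2}(\hat\kappa-\kappa^0)=\sum_i\alpha_is_{i1}+o_p(1),
\]
where $\alpha_i$ holds the first $p$ entries of $n^{1/2}J_{\gamma\gamma}^{-1}w_i$.
The summands are independent and centered, and their covariance matrices add up
to $\Sigma_n$. The matrix $\Sigma_n^{-1}$ is a Schur complement in
$\mathcal I(\theta^0)$, so
$\Sigma_n^{-1}\preceq n^{-1}\sum_i\rho_ix_ix_i^\top\preceq CI_p$. As
$\|\alpha_i\|^2\le Cd/n$,
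\[
\sum_i\E\|\Sigma_n^{-1/2}\alpha_is_{i1}\|^4\le Cd^2/n\to0 .
\]
This is Lyapunov's condition, and the result follows. \qed

\subsection*{S5\quad Proof of Proposition~\ref{prop}}

(a) Write $A=T^2$ with $T$ symmetric positive definite. Then $\vl$ is concave in
$(\theta,T)$, with the value $-\infty$ allowed. Indeed, \eqref{eq:exact} is the
mean of $l_i(\eta_i+z_i^\top T\zeta)$ over $\zeta\sim\mathcal N_d(0,I_d)$. In
\eqref{eq:bern}, $v_i=\|Tz_i\|^2$ is convex and $\ln(1+e^x)$ is convex and
increasing. The penalty is convex, and $\ln\det T$ is concave. So the local
maximizers in Theorem~\ref{thm:cons} are global. The set of global maximizers is
convex in $(\theta,T)$, meets $\{D<1\}$, and misses $\{D=1\}$ by \eqref{eq:key}.
It therefore lies in $\{D<1\}$.

(b) Let $W$ have rows $w_i^\top$, and let $P$ project onto its column space.
Dropping the nonnegative penalty and writing $A=\phi A'$ bounds $2\vl$ above by a
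constant plus
\[
-(n-d)\ln\phi-\phi^{-1}\|y-W\gamma\|^2-\sum_iz_i^\top A'z_i+\ln\det A' .
\]
For large $n$ this has compact upper level sets, because $W$ has full column rank
and $y\ne Py$ almost surely. So a global maximizer exists. By \eqref{eq:key}, it
suffices to show that $Q=O_p(d)$ uniformly over global maximizers.

At such a point, differentiating in the scale of $A$ and in $\phi$ gives
\begin{equation}\label{eq:phi}
\sum_iv_i=\phi\{d-\tr(SA)\}\le d\phi,\qquad n\phi=\|y-W\gamma\|^2+\sum_iv_i .
\end{equation}
Also, $\gamma$ minimizes $\|y-W\gamma\|^2+\phi\,a^\top Sa$. Comparison with
$\gamma=0$ shows that $\phi\le\|y\|^2/(n-d)=O_p(1)$. Put $e=y-W\gamma^0$ and
$\nu=W(\gamma-\gamma^0)$. Multiplying the normal equations by
$(\gamma-\gamma^0)^\top$ and using (C4), we get
\[
\|\nu\|^2=e^\top\nu-\phi(a-\beta^0)^\top Sa
\le\|\nu\|\bigl(\|Pe\|+C\phi\,n^{-1/2}\|S\beta^0\|\bigr).
\]
Since $\E\|Pe\|^2=(p+d)\phi^0$, it follows that $\|\nu\|^2=O_p(d)$ and
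$\|y-W\gamma\|^2=\|e\|^2+O_p(d)=n\phi^0+O_p(n^{1/2})$. Then \eqref{eq:phi} gives
$\phi-\phi^0=O_p(n^{-1/2})$, and hence
\[
Q=\frac{\|\nu\|^2+\sum_iv_i}{\phi^0}+\frac{n(\phi-\phi^0)^2}{2(\phi^0)^2}=O_p(d),
\]
as required. \qed

\end{document}
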